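# Smoothness in Multi-objective Games, with Tight Bounds for Congestion and Routing

Claude

*Autonomous unpublished manuscript*

**Abstract.** Non-dominance relations cannot be added, which was thought to rule out smoothness proofs for multi-objective games. We give a smoothness condition that applies to them. For unweighted congestion games with any set of positive nondecreasing vector costs, it proves every valid bound on the free-disposal form of Ismaili's multi-objective coordination ratio. These bounds extend from pure to mixed and coarse equilibria.

For polynomial costs of degree $p\ge1$ whose objectives are within a factor $\gamma$ of each other, we also determine the ratio without free disposal. With three or more objectives we find it exactly: it is a single vector, of order $\gamma^{p+2}$. With two objectives we find it asymptotically as $\gamma\to\infty$, and its order is $\gamma^{2(p+1)^2/(2p+1)}$.

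## 1 Introduction

A driver weighs time against money and pollution, and an observer rarely knows the weights. Multi-objective (MO) games [4, 15] assume only that nobody takes a Pareto-dominated action. To measure the resulting loss of efficiency, Ismaili [7] defined the multi-objective coordination ratio (MO-CR) and gave an algorithm that computes it for a given game.

With one objective, the main results concern whole classes of games. The price of anarchy of affine congestion games is $5/2$ [2, 5]. Roughgarden's smoothness method gives the tight bound for every class of congestion costs [14]. Ismaili observed that this method adds up best-response inequalities, whereas non-dominance relations do not add. He concluded that it cannot cover MO games under any measure of efficiency [7, Appendix A]. He also named bounds for routing and congestion games as a goal [7, 8].

We show that the obstacle can be overcome. Section 2 defines MO smoothness. Section 3 proves that it is complete for unweighted congestion and routing games, for the free-disposal form of the MO-CR. Section 4 treats the MO-CR itself for polynomial costs. For example, suppose that costs are affine and that no objective of a resource exceeds $\gamma$ times another. As $\gamma\to\infty$, the loss on each objective is asymptotic to
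$$\tfrac{\sqrt[3]{4}}{3}\,\gamma^{8/3}\ \text{ with two objectives},\qquad \tfrac14\,\gamma^{3}\ \text{ with three or more.}$$
Some bound $\gamma$ is necessary for the MO-CR of a class to be finite. Earlier work is discussed beside the results, and the proofs are in the appendices.

Let $\mathcal O=\{1,\dots,d\}$ be the set of objectives. For vectors, $y\le z$ is componentwise, $y\ll z$ means $y_k<z_k$ for all $k$, and $y\star z$ is the componentwise product. We write $\mathbf 1$ for the all-ones vector and $\mathbf e_k$ for the unit vectors. We minimize costs, so $y$ *dominates* $z$ if $y\le z$ and $y\ne z$.

An MO game has finitely many agents, each with finitely many actions. In a profile $a$, agent $i$ pays $c^i(a)\in\mathbb R^d$. The *outcome* of $a$ is $C(a)=\sum_i c^i(a)$.

**Definition 1 (MO congestion game).** Let $\mathcal L$ be a nonempty set of componentwise nondecreasing functions $c:\{1,2,\dots\}\to\mathbb R^d_{++}$. In an *$\mathcal L$-game*, actions are subsets of a finite set of resources. Each resource $e$ has a cost function $c_e\in\mathcal L\cup\{0\}$, and
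$$c^i(a)=\sum_{e\in a^i}c_e(x_e(a)),$$
where the *load* $x_e(a)$ is the number of agents using $e$. In a *routing game*, the resources are the arcs of a directed network, and an agent's actions are all the paths from its source to its sink.

Terms such as $x\,c(x)$ are read as zero when $x=0$.

**Definition 2 (Equilibria).** A profile $a$ is a *Pareto-Nash equilibrium* (PN) if no deviation cost $c^i(b^i,a^{-i})$ dominates $c^i(a)$.

A random profile $a$ is a *coarse equilibrium* if, for each agent $i$ and action $b^i$, there is a random objective $K$, jointly distributed with $a$, such that
$$\mathbb E\big[\mathbb 1_{K=k}\,\big(c^i_k(a)-c^i_k(b^i,a^{-i})\big)\big]\le0\qquad\text{for all }k\in\mathcal O .$$
Its outcome is $\mathbb E\,C(a)$.

Constant $K$ covers PN and Shapley's mixed equilibria [15]. It also covers the coarse correlated equilibria of agents who each use their own nonzero nonnegative weights. Letting $K$ depend on $a^i$ covers the mixtures of efficient pure responses proposed in [8].

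**Example 1 (Six drivers).** The objectives are time and fumes. Three fast roads $f_r$ cost $(x,2x)$ and three slow roads $s_r$ cost $(2x,x)$, where $r\in\mathbb Z_3$. For each $r$, a hurried driver chooses between $\{f_r,f_{r+1}\}$ and $\{s_r\}$. A green driver chooses between $\{s_r,s_{r+1}\}$ and $\{f_r\}$.

If everybody takes two roads, a hurried driver pays $(4,8)$ and would pay $(6,3)$ after deviating. Green drivers are symmetric, so this is a PN, with outcome $(36,36)$. If everybody takes one road, the outcome is $(9,9)$. Both objectives lose a factor $4$, although an equilibrium for either objective alone loses at most $5/2$ on that objective.

## 2 Multi-objective Smoothness

Let $\mathcal E$ be the set of PN outcomes of a game and $\mathcal F$ the set of its undominated outcomes. Guarantees and the MO-CR below are those of [7], written for costs.

**Definition 3 (MO-CR).** A vector $\rho\in\mathbb R^d_{++}$ is a *guarantee* if
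$$\forall y\in\mathcal E\quad\exists z\in\mathcal F:\qquad y\le\rho\star z .$$
It is a *weak guarantee* if there are no $y\in\mathcal E$ and outcome $z$ with $\rho\star z\ll y$. A (weak) guarantee *for $\mathcal L$* is one that holds in every $\mathcal L$-game. The set $\text{MO-CR}[\mathcal L]$ consists of the minimal guarantees for $\mathcal L$.

Every guarantee is a weak guarantee, since $\rho\star z'\ll y\le\rho\star z$ would make $z$ dominated. Weak guarantees are the free-disposal form of the definition: they result from replacing $\mathcal F$ by the boundary of $\mathcal F+\mathbb R^d_+$. For $d=1$, both notions give the price of anarchy. We say that a bound *holds for coarse equilibria* if it remains true when $\mathcal E$ is the set of their outcomes.

At a PN, the savings of a deviation have a nonpositive coordinate. This property is lost when the vectors of savings are added. We therefore take the smallest coordinate first and add afterwards.

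**Definition 4 (MO smoothness).** Let $v,t\in\mathbb R^d_+$ with $v\neq0$. An MO game is *$(v,t,\rho)$-smooth* if, for all profiles $a$ and $b$,
$$v\cdot\big(C(a)-\rho\star C(b)\big)\ \le\ \sum_i\ \min_{k\in\mathcal O}\ t_k\big(c^i_k(a)-c^i_k(b^i,a^{-i})\big).\tag{1}$$

For $d=1$ and $v=1$, this is Roughgarden's condition with $\lambda=\rho/t$ and $\mu=1-1/t$. The smallest saving is also used by Lin et al. [10], as a measure of distance from equilibrium. The vectors $v$ and $t$ belong to the proof, and assume nothing about the agents' preferences.

**Proposition 1.** *In a $(v,t,\rho)$-smooth game, every coarse equilibrium outcome $y$ and every outcome $z$ satisfy $v\cdot y\le v\cdot(\rho\star z)$. In particular, $\rho$ is a weak guarantee that holds for coarse equilibria.*

If a game is smooth with $v=\mathbf e_k$ for every $k$, where $t$ may depend on $k$, then $y\le\rho\star z$ for all outcomes $z$. In that case $\rho$ is a guarantee.

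## 3 Application to Congestion and Routing

For congestion games, this method misses no weak guarantee.

**Theorem 1 (Completeness of MO smoothness).** *For every $\mathcal L$ as in Definition 1 and every $\rho\in\mathbb R^d_{++}$, the following are equivalent.*

1. *$\rho$ is a weak guarantee in all routing $\mathcal L$-games on acyclic networks.*
2. *$\rho$ is a weak guarantee in all $\mathcal L$-games, and it holds for coarse equilibria.*
3. *There is one pair $(v,t)$ for which all $\mathcal L$-games are $(v,t,\rho)$-smooth.*
4. *There are $v,t\in\mathbb R^d_+$ with $v\ne0$ such that, for all $c\in\mathcal L$ and all integers $x,x'\ge0$,*
$$v\cdot\big(x\,c(x)-\rho\star x'c(x')\big)\ \le\ x\min_k t_kc_k(x)-x'\max_k t_kc_k(x+1).\tag{2}$$

The case $d=1$ is Roughgarden's tightness theorem [14]. Our proof follows the duality approach of [3, 12, 13] and uses cyclic instances like those of [13, 14], with one group of agents per objective. Meir and Parkes [11] and Kleer and Schäfer [9] study agents with heterogeneous perceived costs, under a scalar social cost. Theorem 1 describes the whole set of valid weak vector bounds.

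It also decides when the MO-CR itself is finite.

**Corollary 1.** *Let $\rho$ be a weak guarantee for $\mathcal L$, and let $r=\max_k\rho_k$.*

1. *There is $t\gg0$ with $t_kc_k(x)\le r\,t_lc_l(x)$ for all $c\in\mathcal L$, $x\ge1$ and $k,l\in\mathcal O$.*
2. *The vector $r^3\mathbf 1$ is a guarantee for $\mathcal L$, and it holds for coarse equilibria.*

*Hence $\mathcal L$ has a guarantee if and only if (2) can be satisfied for some $\rho$.*

Thus a class has a finite bound only if, in suitable units, its objectives are within a constant factor of each other. The next section determines how the loss depends on this factor.

## 4 Computation of the MO-CR for Polynomial Costs

Fix an integer $p\ge1$ and a real number $\gamma\ge1$. Let $\mathcal P(p,d,\gamma)$ be the set of cost functions such that:

- each coordinate is a nonzero polynomial of degree at most $p$ with nonnegative coefficients;
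- $c_k(x)\le\gamma\,c_l(x)$ for all loads $x\ge1$ and all $k,l\in\mathcal O$.

For $m>1$, $M>0$ and $\eta\ge1$, define
$$H(m,M)=\max_{x\in\{0,1,2,\dots\}}\big\{M(x+1)^p-(m-1)x^{p+1}\big\},$$
$$f(\alpha)=H(\alpha,\gamma\alpha),\qquad \Pi_{p,\gamma}(\eta)=\min_{\alpha>1}\ \max\{f(\alpha),f(\eta\alpha)\}.$$
The function $f$ is convex and tends to infinity at both ends of $(1,\infty)$, so the minimum exists.

### 4.1 Three or More Objectives

**Theorem 2 (Exact MO-CR).** *Let $d\ge3$, $p\ge1$ and $\gamma\ge1$. The guarantees for $\mathcal P(p,d,\gamma)$ are exactly the vectors $\rho\ge\Pi_{p,\gamma}(\gamma)\,\mathbf 1$. Thus*
$$\text{MO-CR}[\mathcal P(p,d,\gamma)]=\{\Pi_{p,\gamma}(\gamma)\,\mathbf 1\}.$$
*The answer is the same for coarse equilibria, and for routing games on acyclic networks. For fixed $p$ and $\gamma\to\infty$,*
$$\Pi_{p,\gamma}(\gamma)\sim\frac{p^p}{(p+1)^{p+1}}\,\gamma^{p+2}.$$

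The MO-CR of one game can contain many incomparable vectors. Over this class only one remains, and it does not depend on $d\ge3$. For $\gamma=1$ we recover the exact single-objective bound of Aland et al. [1]. For affine costs and $\gamma=2$, the value is $152/17\approx8.94$, attained at $\alpha=21/17$.

### 4.2 Two Objectives

In the worst games for Theorem 2, agents disagree about two objectives and damage a third that none of them minds. With only two objectives the exponent is smaller. Put
$$\Lambda_p(\gamma)=\frac{p}{2p+1}\Big(\frac{p+1}{p}\Big)^{\frac{p+1}{2p+1}}\ \gamma^{\frac{2(p+1)^2}{2p+1}} .$$

**Theorem 3 (Bi-objective MO-CR).** *Fix $p\ge1$ and let $\gamma\to\infty$. The class $\mathcal P(p,2,\gamma)$ has a guarantee $(1+o(1))\Lambda_p(\gamma)\mathbf 1$, which holds for coarse equilibria. Conversely, every guarantee for this class has both coordinates at least $(1-o(1))\Lambda_p(\gamma)$, even if only routing games on acyclic networks are considered.*

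### 4.3 Losing on All Objectives at Once

Uniform weak guarantees measure how much can be lost on all objectives simultaneously.

**Theorem 4 (Exact simultaneous loss).** *Let $d\ge2$, $p\ge1$ and $\gamma\ge1$. The vector $r\mathbf 1$ is a weak guarantee for $\mathcal P(p,d,\gamma)$ if and only if*
$$r\ \ge\ \Pi_{p,\gamma}(\eta),\qquad\text{where}\quad\eta=\frac{1+(d-1)\gamma}{\gamma+d-1}.$$
*For fixed $p$ and $d$, this threshold is $\Theta(\gamma^{p+1})$ as $\gamma\to\infty$.*

For $d=2$ we have $\eta=1$. With affine costs, the threshold then equals the price of anarchy of single-objective $\gamma$-approximate equilibria [6]. With more objectives it can be larger: for affine costs and $\gamma=2$, it is $22/3$ when $d=2$ and $53/7$ when $d=3$.

**Practical lessons.** The equilibria in our lower bounds are Nash equilibria for agents with positive linear weights on the objectives, so they need no irrationality. If all agents used the same weights, the single-objective bound would apply to the weighted social cost, whatever $\gamma$ is. The growth in Theorem 4 is therefore caused by disagreement about trade-offs.

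## 5 Prospects

Two questions about the MO-CR without free disposal remain open. Theorem 3 gives only its asymptotic value for two objectives. For arbitrary $\mathcal L$, Corollary 1 places the best uniform guarantee between the best uniform weak guarantee and its cube. It would also be useful to know whether MO smoothness is complete for weighted congestion games and for Cournot competition.

## Appendix A. How to Build Inefficient Routing Games

A *pattern* is a tuple $(c,x,x',k,l)$ consisting of a cost function, two integers $x,x'\ge0$ and two objectives. It describes a resource used at equilibrium by $x$ agents who mind objective $k$. In a second profile, the resource is used by $x'$ agents who mind objective $l$.

For a finite list $Q$ of patterns, with repetitions allowed, put
$$Y=\sum_Q x\,c(x),\qquad Z=\sum_Q x'c(x'),\qquad S=\sum_Q\big(x'c_l(x+1)\,\mathbf e_l-x\,c_k(x)\,\mathbf e_k\big).$$

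**Lemma 1 (Realization).** *Suppose that $S_k>0$ for every objective $k$ named in $Q$. Then there is a routing game on an acyclic network with the following properties.*

1. *The agents form one group for each objective named in $Q$. Each agent $i$ has exactly two actions, $a^i$ and $b^i$.*
2. *Each resource of nonzero cost belongs to an entry $(c,x,x',k,l)$ of $Q$. It has cost $c$, load $x$ in $a$ and load $x'$ in $b$. Every agent of group $k$ has $x$ resources of this entry in $a^i$, and every agent of group $l$ has $x'$ of them in $b^i$. They occur in no other actions.*
3. *The profile $a$ is a PN, and $(C(a),C(b))$ is a positive multiple of $(Y,Z)$.*

*Proof.* **A congestion game.** Choose $n\ge1$ at least as large as every $x+x'$, and index each group by $\mathbb Z_n$. For each entry and each $r\in\mathbb Z_n$, create a resource of cost $c$. Put it in the action $a^i$ of agents $r+1,\dots,r+x$ of group $k$. Also put it in the action $b^i$ of agents $r+x+1,\dots,r+x+x'$ of group $l$.

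Properties 1 and 2 hold, and $(C(a),C(b))=n(Y,Z)$. The two actions of each agent are disjoint, so an agent $i$ of group $k$ has
$$c^i_k(b^i,a^{-i})-c^i_k(a)=S_k>0 .$$
Hence $a$ is a PN.

**Removing short cycles.** Number the resources $1,\dots,L$. Consider the bipartite graph that joins each agent to the resources in its two actions, with each edge labelled $a$ or $b$. Let $E$ be its edge set.

Form the covering graph with vertices $(u,\omega)$, where $\omega\in\mathbb Z_2^E$. An edge $e=uu'$ lifts to the edges joining $(u,\omega)$ to $(u',\omega+\mathbb 1_e)$. A cycle in the cover projects to a closed walk that never backtracks and uses every edge an even number of times. The edges of this walk contain a cycle, so the girth at least doubles.

Repeat until the girth exceeds $2L+2$. Let vertices and edges inherit their groups, costs, numbers and labels. The cover defines a congestion game with properties 1–3.

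**A network.** Make each resource of the cover a separate arc, and give each agent its own source and sink. For each action, add zero-cost arcs leading from the agent's source through the resources of that action, in increasing order of their numbers, to the agent's sink. Call these arcs the agent's *connectors*. The resources of one action have distinct numbers, so the network is acyclic.

Consider a path from the source of $i$ to its sink. If it has no resource, it is an empty action of $i$. Otherwise it visits distinct resources $e_1,\dots,e_q$, with $q\le L$. The owners of its connectors give a closed walk
$$i,\ e_1,\ j_1,\ e_2,\ \dots,\ j_{q-1},\ e_q,\ i$$
in the cover. This walk is shorter than the girth, so its edges form a tree.

A closed walk in a tree that visits a vertex only once must enter and leave it by the same edge. Applying this to each resource gives $j_1=\dots=j_{q-1}=i$. Since $a^i$ and $b^i$ are disjoint, the path is one of these two actions. ∎

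The MO-CR may compare an equilibrium with any efficient outcome. Our lower bounds remove this freedom by making $C(b)$ the only one.

**Lemma 2 (A single efficient outcome).** *In the game of Lemma 1, suppose that each resource of nonzero cost has cost $g_ex^p$, with $p\ge1$, and has load $0$ or $1$ in $b$. Fix an objective $k$. Choose multipliers $\mu_e\in[1,3]$ for these resources, with $\mu_e=1$ if $e$ is unused in $b$. If every agent satisfies*
$$\sum_{e\in a^i}\mu_eg_{e,k}\ \ge\ \sum_{e\in b^i}\mu_eg_{e,k},\tag{3}$$
*then $b$ minimizes $C_k$. If such multipliers exist for every $k$, then $\mathcal F=\{C(b)\}$.*

*Proof.* Every integer $x\ge0$ satisfies $x^{p+1}\ge x$, and also $x^{p+1}-1\ge\mu(x-1)$ for $\mu\in[1,3]$. So for any profile $s$,
$$C_k(s)-C_k(b)\ \ge\ \sum_e\mu_eg_{e,k}\big(x_e(s)-x_e(b)\big)=\sum_i\Big(\sum_{e\in s^i}\mu_eg_{e,k}-\sum_{e\in b^i}\mu_eg_{e,k}\Big)\ \ge\ 0 .\qquad∎$$

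## Appendix B. Proofs

### B.1 Smoothness: Proposition 1, Theorem 1 and Corollary 1

*Proof of Proposition 1.* Fix a profile $b$ and an agent $i$. Put $D=c^i(a)-c^i(b^i,a^{-i})$, and take $K$ from Definition 2. Then
$$\mathbb E\min_k t_kD_k\ \le\ \mathbb E[t_KD_K]=\sum_kt_k\,\mathbb E[\mathbb 1_{K=k}D_k]\ \le\ 0 .$$
Taking expectations in (1) gives $v\cdot y\le v\cdot(\rho\star C(b))$. Since $v\ge0$ and $v\ne0$, this excludes $\rho\star C(b)\ll y$. ∎

*Proof of Theorem 1.* **4 ⇒ 3.** Costs are nondecreasing, so for every agent $i$ and objective $k$,
$$t_k\big(c^i_k(a)-c^i_k(b^i,a^{-i})\big)\ \ge\ \sum_{e\in a^i}\min_l t_lc_{e,l}(x_e(a))-\sum_{e\in b^i}\max_l t_lc_{e,l}(x_e(a)+1).$$
Minimize over $k$ and sum over $i$. Applying (2) to each resource, with $x=x_e(a)$ and $x'=x_e(b)$, gives (1).

**3 ⇒ 2** is Proposition 1, and **2 ⇒ 1** is immediate.

**1 ⇒ 4.** To each pattern with $c\in\mathcal L$, associate the vector
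$$w=\big(x\,c(x)-\rho\star x'c(x'),\ \ x'c_l(x+1)\mathbf e_l-x\,c_k(x)\mathbf e_k\big)\in\mathbb R^{2d}.$$
Condition (2) says that $(v,t)\cdot w\le0$ for all patterns. A nonnegative solution with $v=0$ must have $t=0$, as the case $x=0$, $x'=1$ shows.

Suppose statement 4 fails. Then the open sets $\{(v,t):(v,t)\cdot w>0\}$ cover the unit simplex of $\mathbb R^{2d}$. By compactness, finitely many of them cover it. By the minimax theorem, some convex combination of the corresponding vectors $w$ is positive in all $2d$ coordinates.

Take the coefficients rational and clear denominators. This gives a list $Q$ with $Y\gg\rho\star Z$ and $S\gg0$. By Lemma 1, statement 1 fails. ∎

*Proof of Corollary 1.* Take $(v,t)$ from (2). Fix $c$ and $x\ge1$, and let $m$ and $M$ be the smallest and largest coordinates of $t\star c(x)$.

Taking $x'=0$ gives $0<v\cdot c(x)\le m$, so $t\gg0$. Taking $x'=x$ and using monotonicity gives
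$$0\le M-m\le(r-1)\,v\cdot c(x).$$
Thus $r\ge1$ and $M\le rm$, which is the first claim.

Let $y$ be a coarse equilibrium outcome and $z$ any outcome. Both are nonnegative combinations of vectors $c(x)$, so they satisfy the inequalities of the first claim. By Theorem 1, some objective $l$ has $y_l\le rz_l$. Hence, for every $k$,
$$t_ky_k\le r\,t_ly_l\le r^2t_lz_l\le r^3t_kz_k .\qquad∎$$

### B.2 Upper Bounds for Polynomial Costs

Let $d\ge2$. For a nonempty proper subset $J\subset\mathcal O$, let $g^J$ be the vector equal to $\gamma$ on $J$ and to $1$ elsewhere. Given $v,t\ge0$ with $v\ne0$, and a vector $g\gg0$, write
$$m(g)=\frac{\min_kt_kg_k}{v\cdot g},\qquad M(g)=\frac{\max_kt_kg_k}{v\cdot g}.$$

**Lemma 3.** *Suppose that $m(g^J)>1$ and $H(m(g^J),M(g^J))\le r$ for every $J$. Then (2) holds for $\mathcal P(p,d,\gamma)$ with $\rho=r\mathbf 1$.*

*Proof.* Every value $g=c(x)$ is a multiple of a point of the cube $[1,\gamma]^d$. The two constant vertices of this cube are multiples of $\sum_Jg^J$. So $g$ is a nonnegative combination of the $g^J$.

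On the slice $v\cdot g=1$, the function $m$ is concave and $M$ is convex. The function $H$ is convex, nonincreasing in its first argument and nondecreasing in its second. Therefore every value $g=c(x)$ satisfies
$$m(g)>1,\qquad M(g)\le H(m(g),M(g))\le r .$$

Next, if $m>1$ and $H(m,M)\le r$, then all integers $x,x'\ge0$ satisfy
$$x^{p+1}-r\,x'^{\,p+1}\ \le\ m\,x^{p+1}-M\,x'(x+1)^p.\tag{4}$$
This is clear for $x'=0$. Otherwise, as in [1], put $q=\lfloor x/x'\rfloor$. Then $x/x'\ge q$ and $(x+1)/x'\le q+1$, so
$$\frac{Mx'(x+1)^p-(m-1)x^{p+1}}{x'^{\,p+1}}\le M(q+1)^p-(m-1)q^{p+1}\le r .$$

Now fix $c\in\mathcal P(p,d,\gamma)$ and put $\ell=v\cdot c$. The case $x=x'=0$ of (2) is trivial.

Suppose that $x\ge1$ and $x'\le x$. The bound on the degree gives
$$x'\ell(x')\ge x'^{\,p+1}\,\ell(x)/x^p,\qquad c(x+1)\le\big((x+1)/x\big)^p\,c(x).$$
So (2) follows from (4), applied with $m=m(c(x))$ and $M=M(c(x))$ and multiplied by $\ell(x)/x^p$.

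Suppose that $x'>x$. Then $x\ell(x)\le x\min_kt_kc_k(x)$, and
$$\max_kt_kc_k(x+1)\le r\,\ell(x+1)\le r\,\ell(x').$$
These two inequalities give (2). ∎

We also need an estimate of $H$. Put $x_0=pM/((p+1)(m-1))$. Substituting $x=x_0\zeta$ gives
$$H(m,M)=(m-1)x_0^{p+1}\max_{\zeta\in\{0,\,1/x_0,\,2/x_0,\dots\}}\Big\{\tfrac{p+1}{p}(\zeta+1/x_0)^p-\zeta^{p+1}\Big\}.$$
The function $\frac{p+1}{p}\zeta^p-\zeta^{p+1}$ has its maximum $1/p$ on $[0,\infty)$ at $\zeta=1$. Hence, as $x_0\to\infty$,
$$H(m,M)=(1+o(1))\,\frac{(m-1)x_0^{p+1}}{p},\tag{5}$$
where the error depends only on $p$ and $x_0$. In particular, as $\gamma\to\infty$, uniformly in $\alpha>1$,
$$f(\alpha)=(1+o(1))\,\frac{p^p}{(p+1)^{p+1}}\,\gamma^{p+1}\,\frac{\alpha^{p+1}}{(\alpha-1)^p}.\tag{6}$$

### B.3 Proof of Theorem 2

Write $\Pi=\Pi_{p,\gamma}(\gamma)$, and let $\alpha^*$ attain the minimum that defines it.

**Upper bound.** Fix $k$, and take $v=\mathbf e_k$ and $t=\gamma\alpha^*\mathbf 1$. The pair $(m(g^J),M(g^J))$ equals $(\alpha^*,\gamma\alpha^*)$ if $k\in J$, and $(\gamma\alpha^*,\gamma^2\alpha^*)$ otherwise. The corresponding values of $H$ are $f(\alpha^*)$ and $f(\gamma\alpha^*)$.

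Lemma 3, the implication 4 ⇒ 3 and Proposition 1 give $y_k\le\Pi z_k$, for every coarse equilibrium outcome $y$ and every outcome $z$. This holds for every $k$, so $\Pi\mathbf 1$ is a guarantee.

**Choosing the loads.** Put $\delta(x)=\gamma(x+1)^p-x^{p+1}$. Then
$$\max\{f(\alpha),f(\gamma\alpha)\}=\max_{x\in\{0,1,\dots\},\ \theta\in\{1,\gamma\}}\big\{x^{p+1}+\alpha\,\theta\,\delta(x)\big\}.$$
Near $\alpha^*$, only finitely many of these affine functions of $\alpha$ matter. Since $\alpha^*$ is a minimizer, zero is a convex combination of the slopes of those that attain the maximum there. So there is a distribution on these active pairs $(x,\theta)$ with
$$\mathbb E[\theta\,\delta(x)]=0,\qquad\text{and hence}\qquad\mathbb E[x^{p+1}]=\Pi .$$

We claim that every active pair satisfies
$$x\ge1\quad\text{and}\quad3x\ge\gamma.\tag{7}$$
Indeed, $x$ attains the maximum in $H(m,\gamma m)$ for $m=\theta\alpha^*$. Comparing $x$ with $x+1$ gives
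$$\gamma m\big[(x+2)^p-(x+1)^p\big]\le(m-1)\big[(x+1)^{p+1}-x^{p+1}\big].$$
The first bracket is at least $p(x+1)^{p-1}$. The second is at most $(x+1)^{p-1}(x+1+px)$. So $\gamma p<x+1+px$. This excludes $x=0$, and for $x\ge1$ it gives $\gamma p<3px$.

The pair $(\lfloor\gamma\rfloor,1)$ also satisfies (7), and $\delta(\lfloor\gamma\rfloor)>0$. Mix it into the distribution with a small probability. Then (7) holds on the whole support, $\mathbb E[\theta\delta(x)]>0$, and $\mathbb E[x^{p+1}]$ is as close to $\Pi$ as we wish.

**The game.** For each pair $(x,\theta)$ of probability $\pi>0$, take the two patterns $(c,x,1,2,3)$ and $(\bar c,x,1,3,2)$, where
$$c(u)=\pi\,(1,\theta/\gamma,\theta,1,\dots,1)\,u^p,\qquad\bar c(u)=\pi\,(1,\theta,\theta/\gamma,1,\dots,1)\,u^p .$$
Both functions belong to $\mathcal P(p,d,\gamma)$, because $\theta\in\{1,\gamma\}$. We have $S_2=S_3=\mathbb E[\theta\delta(x)]/\gamma>0$. Lemma 1 gives a routing game with a PN $a$ and
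$$C_1(a)/C_1(b)=\mathbb E[x^{p+1}].$$

**Its efficient outcomes.** We verify (3) separately for each pair $(x,\theta)$.

- For an objective other than 2 and 3, take all multipliers equal to $1$. Then (3) reads $x\ge1$.
- For objective 2, give the resources of cost $c$ the multiplier $\mu=\min\{3,\gamma\}$, and the others the multiplier $1$. For group 2, (3) reads $\mu x/\gamma\ge1$. For group 3, it reads $x\ge\mu/\gamma$. Both follow from (7).
- Objective 3 is symmetric.

By Lemma 2, $\mathcal F=\{C(b)\}$. Every guarantee therefore has $\rho_1\ge\mathbb E[x^{p+1}]$, and in the limit $\rho_1\ge\Pi$. Permuting the objectives gives $\rho\ge\Pi\mathbf 1$.

**Asymptotics.** Let $\kappa=p^p/(p+1)^{p+1}$. By (6), $f(\gamma\alpha)\ge(1-o(1))\kappa\gamma^{p+2}$ for all $\alpha>1$. For $\alpha=1+\gamma^{-1/(2p)}$, (6) gives $f(\gamma\alpha)\sim\kappa\gamma^{p+2}$ and $f(\alpha)=O(\gamma^{p+3/2})$. Hence $\Pi\sim\kappa\gamma^{p+2}$. ∎

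### B.4 Proof of Theorem 3

Define $\xi$ by $\xi^{2p+1}=\frac{p+1}{p}\gamma^{2p+2}$, so that $\Lambda_p(\gamma)=\frac{p}{2p+1}\xi^{p+1}$. Both $\xi/\gamma$ and $\gamma^2/\xi$ tend to infinity.

**Upper bound.** Put
$$\alpha=\frac{(p+1)^2}{2p+1},\qquad\beta=\frac{p(p+1)}{2p+1}\,\xi,\qquad v=\mathbf e_1,\qquad t=(\beta,\gamma\alpha).$$
For large $\gamma$ we have $1<\alpha\le\beta\le\gamma^2\alpha$. There are two vectors $g^J$ to check.

For $g=(\gamma,1)$ we get $(m,M)=(\alpha,\beta)$ and $x_0=\xi$. By (5),
$$H(m,M)\sim(\alpha-1)\xi^{p+1}/p=\Lambda_p(\gamma).$$
For $g=(1,\gamma)$ we get $(m,M)=(\beta,\gamma^2\alpha)$ and $x_0\sim\gamma^2/\xi$. By (5),
$$H(m,M)\sim\frac{\beta}{p}\Big(\frac{\gamma^2}{\xi}\Big)^{p+1}=\frac{p+1}{2p+1}\,\gamma^{2p+2}\xi^{-p}=\Lambda_p(\gamma).$$
As in B.3, it follows that $y_1\le(1+o(1))\Lambda_p(\gamma)z_1$ for every coarse equilibrium outcome $y$ and every outcome $z$. Objective 2 is symmetric.

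**Lower bound.** Put
$$u=\lfloor\xi\rfloor,\qquad w=\Big\lceil\frac{\gamma^2}{u+1}\Big\rceil-1,\qquad A=\frac1{(u+1)^{p+1}},\qquad B=\frac1{\gamma w^p}.$$
Then $w(u+1)<\gamma^2$, $w\sim\gamma^2/\xi$ and $u/w\to\infty$. Take the three patterns
$$\big(A(\gamma,1)x^p,\ u,1,\ 2,1\big),\qquad\big(B(1,\gamma)x^p,\ w,1,\ 1,2\big),\qquad\big(\gamma B(\gamma,1)x^p,\ 1,0,\ 2,2\big).$$
Their cost functions belong to $\mathcal P(p,2,\gamma)$. Lemma 1 applies, since
$$S_1=\gamma A(u+1)^p-Bw^{p+1}=\frac{\gamma}{u+1}-\frac w\gamma>0,$$
$$S_2=\gamma B\big((w+1)^p-1\big)-Au^{p+1}\ge1-\Big(\frac u{u+1}\Big)^{p+1}>0 .$$

Apply Lemma 2 with all multipliers equal to $1$. For group 2, the third pattern alone gives (3) on both objectives, because $\gamma B(\gamma,1)\ge B(1,\gamma)$. For group 1 we need $wB(1,\gamma)\ge A(\gamma,1)$. This holds for large $\gamma$, because
$$\frac{wB}{\gamma A}=\frac{w(u+1)}{\gamma^2}\Big(\frac{u+1}{w}\Big)^p\to\infty .$$
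Hence $\mathcal F=\{C(b)\}$.

Finally, $B/(\gamma A)\sim\xi^{2p+1}/\gamma^{2p+2}=(p+1)/p$. So every guarantee satisfies
$$\rho_1\ \ge\ \frac{C_1(a)}{C_1(b)}\ \ge\ \frac{\gamma Au^{p+1}}{\gamma A+B}\ \sim\ \frac{p}{2p+1}\,\xi^{p+1}=\Lambda_p(\gamma).$$
Exchanging the objectives gives the same bound on $\rho_2$. ∎

### B.5 Proof of Theorem 4

Take $v=\mathbf 1$ and $t=\tau\mathbf 1$, and put $\alpha=\tau/(1+(d-1)\gamma)$. Then
$$m(g^J)=\frac{\tau}{d+(\gamma-1)|J|},\qquad M(g^J)=\gamma\,m(g^J).$$
The values $m(g^J)$ lie in $[\alpha,\eta\alpha]$. The endpoints occur for $|J|=d-1$ and $|J|=1$.

**Sufficiency.** Choose $\tau$ so that $\alpha$ attains $\Pi_{p,\gamma}(\eta)$. By convexity, $f\le\Pi_{p,\gamma}(\eta)$ on $[\alpha,\eta\alpha]$. Lemma 3 and Theorem 1 give the weak guarantee.

**Necessity.** Let $r\mathbf 1$ be a weak guarantee. By Theorem 1, (2) has a solution with $v\ne0$. Its solutions form a convex cone that is invariant under permutations of the objectives. After averaging and scaling, we may assume that $v=\mathbf 1$ and $t=\tau\mathbf 1$.

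Apply (2) to $c(x)=g^Jx^p$ with $x'=1$, and write $m=m(g^J)$. This gives
$$r\ \ge\ \gamma m(x+1)^p-(m-1)x^{p+1}\qquad\text{for all integers }x\ge0 .$$
The right side is unbounded if $m\le1$. So $m>1$ and $r\ge f(m)$. Taking $|J|=d-1$ and $|J|=1$ yields
$$r\ge\max\{f(\alpha),f(\eta\alpha)\}\ge\Pi_{p,\gamma}(\eta).$$

Since $1\le\eta\le d-1$, the order $\gamma^{p+1}$ follows from (6). ∎
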